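# Proper Agnostic Learning of Large-Margin Halfspaces: The Optimal Exponent of the Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that some halfspace classifies all but an $L^*$ fraction of a distribution with margin $1/R$. A Support Vector Machine finds a halfspace with error $O(RL^*)+\epsilon$. How far can the ratio $R$ be reduced by a polynomial-time learner which must also output a halfspace?

We show that the best ratio is $R^{1-o(1)}$, unless $\mathrm{NP}=\mathrm{RP}$. On the positive side, we give a proper learner with ratio $O(R/K)$ and runtime $\mathrm{poly}(d,R,1/\epsilon)\cdot 2^{O(K^2)}$. In polynomial time it achieves ratio $O(R/\sqrt{\log R})$, which was previously known only for improper learners. On the negative side, we prove that ratio $R^{1-c}$ is NP-hard for every $c>0$. The previous bounds were $R^{1/\mathrm{polyloglog}R}$, and $R^{c_0}$ for an unspecified $c_0>0$ under the Sliding Scale Conjecture. The same reduction shows that minimizing the number of mistakes of a halfspace in $\mathbb{R}^d$ is NP-hard to approximate within $d^{1-c}$. This exponent is also optimal.

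## 1 Overview

We would like a linear classifier to make few mistakes, but what we can minimize efficiently is the hinge loss. The two may differ by a factor of the inverse margin $R$, since one badly misclassified example can cost as much as $R$ ordinary mistakes.

Long and Servedio [11] and Birnbaum and Shalev-Shwartz [5] reduced this factor to $O(R/\sqrt{\log R})$ in polynomial time. Their learners are *improper*: the output is not a halfspace. Birnbaum and Shalev-Shwartz asked whether their guarantees can be achieved by a proper learner.

Diakonikolas, Kane and Manurangsi [8] took up this question. They gave a proper learner with ratio $R/K$ and runtime $\mathrm{poly}(d)\,(1/\epsilon)^{\tilde O(K^2)}$, which is polynomial only for constant $K$. They also proved the two hardness results quoted in the abstract. It remained open whether an efficient proper learner can achieve ratio $o(R)$, and whether it might even achieve a ratio such as $\sqrt R$. We will show that the first is possible and the second is not.

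Our starting point is the sparsification procedure in Cotter's thesis [6, Chapter 3], joint work with Shalev-Shwartz and Srebro. Its key idea is that a reference classifier need only be *mimicked coarsely*, with randomization absorbing the inaccuracy. The complexity of the mimic is then the squared ratio of norm to precision, with no dependence on $\epsilon$. The thesis mimics a known classifier, to save support vectors. We mimic the unknown optimal classifier, to locate the examples on which it is badly wrong. A batch Perceptron in the style of [6, Chapter 2] tells us where the mimic is needed.

The lower bound concerns the opposite regime of the same sparsification question. When constraints may be violated by a constant, sparse solutions are easy to find. We show that when the permitted violation is roughly the reciprocal of the dimension, a very sparse solution may exist although only very dense ones can be found. This part needs tools from outside the thesis, namely local distributions and lossless expanders.

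Section 2 formalizes the problem. Section 3 develops the algorithm, and Section 4 the lower bound. Section 5 compares both with earlier work. Proofs are collected in Section 6.

## 2 Setup and Formulations

Examples $(x,y)$ are drawn from an unknown distribution $\mathcal D$, with $x\in\mathbb{R}^d$, $\|x\|\le1$ and $y\in\{\pm1\}$. The 0/1 error and the margin error of $w$ are:

$$\mathcal L_{0/1}(w)=\Pr\{y\langle w,x\rangle\le0\},\qquad \mathcal L_{\rm mar}(w)=\Pr\{y\langle w,x\rangle<1\}.$$

A hat denotes the corresponding average over a training set. As in [6], we fix the margin at $1$ and bound the norm of the reference classifier $u$ by $R\ge1$. This corresponds to a geometric margin of $\gamma=1/R$.

A learner receives $R$, $\epsilon$ and samples from $\mathcal D$. It has **ratio** $\alpha$ if, for every $\mathcal D$ and every $u$ with $\|u\|\le R$, with probability at least $2/3$ its output has error at most:

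$$\alpha\,\mathcal L_{\rm mar}(u)+\epsilon .$$

It is **proper** if its output is a halfspace, and **efficient** if its runtime is polynomial in $d$, $R$ and $1/\epsilon$.

Our algorithm outputs a homogeneous halfspace. Its runtime counts arithmetic operations and Gaussian samples. Our lower bound allows the output to have a bias term and arbitrary norm, and allows the runtime to depend polynomially on the bit length of the examples.

## 3 Learning with a Coarse Mimic

Fix a training set of size $n$, a reference classifier $u$ with $\|u\|\le R$, and a parameter $K\in[1,R]$. Table 1 gives the notation for this section.

| Symbol | Definition | Name |
|---|---|---|
| $z_i$ | $y_ix_i$ | Signed example |
| $B$ | $\{i:\langle u,z_i\rangle<1\}$ | Margin errors of $u$ |
| $m$ | An integer, at least $1$ and at least the size of $B$ | Error budget |
| $D$ | $R/K$ | Unit of depth |
| $B_j$ | $\{i:2^jD\le-\langle u,z_i\rangle<2^{j+1}D\}$ | Errors at level $j$ |
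| $J$ | $\lfloor\log_2K\rfloor$ | Deepest level |
| $M$ | $16Dm$ | Weight examined per round |

*Table 1: Notation for Section 3. The algorithm knows neither $u$ nor the sets derived from it.*

### 3.1 Warmup: Enumerating Sparse Mimics

If we could delete $B_0,\dots,B_J$, then $u$ would have total hinge loss $O(Dm)$, and a SVM would achieve ratio $O(R/K)$. To recognize such deep errors, it is enough to know each $\langle u,z_i\rangle$ to within about $D$.

The subgradient argument of [6] shows that a combination of $O(K^2)$ training vectors mimics $u$ to this precision. We could therefore try all $n^{O(K^2)}$ combinations. This resembles the runtime of [8], and our goal is to replace the base $n$ by a constant.

We make two changes. First, we ask the mimic to be right only on most of a small weighted set of examples. Second, we draw it at random.

### 3.2 Finding the Examples Which Matter

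We maintain weights $\omega\in[0,1]^n$, where $\omega_i$ is the portion of example $i$ which has not been deleted. Define:

$$\Lambda(\omega)=\Big\{\lambda:0\le\lambda\le\omega,\ \textstyle\sum_i\lambda_i=M\Big\}.$$

We write $\omega(I)$ and $\lambda(I)$ for sums over an index set $I$. For a given $w$, the $\lambda\in\Lambda(\omega)$ minimizing $\sum_i\lambda_i\langle w,z_i\rangle$ is found by filling the lowest responses first.

**Algorithm 1:** $\texttt{perceptron}(\omega)$

1. If $\sum_i\omega_i<M$, return the classifier $0$. Otherwise set $w:=0$.
2. Repeat $\lceil8R^2\rceil$ times:
   - Find the minimizing $\lambda\in\Lambda(\omega)$, and set $\bar z:=\frac1M\sum_i\lambda_iz_i$.
   - If $\langle w,\bar z\rangle\ge1/2$, return the classifier $2w$. Otherwise set $w:=w+\bar z$.
3. Return the average of the vectors $\lambda$ found in step 2.

If this routine does not find a good classifier, then it finds a weighting on which the deep errors of $u$ are well represented.

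**Lemma 1.** *Algorithm 1 returns one of the following:*

*(a) a classifier $w$ with $\|w\|\le8R$ and $\omega(\{i:\langle w,z_i\rangle<1\})<M$;*

*(b) a vector $\lambda\in\Lambda(\omega)$ with $\lambda(B_j)\ge3^{-j}m$ for some $j\in\{0,\dots,J\}$.*

*Proof.* In Section 6.1.

### 3.3 Guessing the Mimic

In case (b), we guess the level $j$ and draw a standard Gaussian vector $g$. We treat $g$ as a noisy copy of a multiple of $u$, and delete the examples which it places far on the wrong side.

**Algorithm 2:** $\texttt{optimize}(m,K)$

1. Set $\omega:=(1,\dots,1)$.
2. Repeat $\lfloor2K^2\rfloor+1$ times:
   - Call $\texttt{perceptron}(\omega)$. If it returns a classifier, return that classifier. Otherwise it returns $\lambda$.
   - Sample $j\in\{0,\dots,J\}$, giving each $j$ probability at least $2^{-j-1}$.
   - Sample $g\sim\mathcal N(0,I)$, and set $\tau_j:=\sqrt{2\ln(8\cdot3^j)}$.
   - For every $i$ with $\langle g,z_i\rangle\le-\tau_j$, set $\omega_i:=\omega_i-\lambda_i$.
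3. Return $0$.

Call a round **lucky at level $j$** if it deletes at least $3^{-j}m/2$ weight from $B$, and at most $3^{-j}M/2$ weight from outside $B$.

**Lemma 2.** *If $\lambda(B_j)\ge3^{-j}m$, then the round is lucky at level $j$ with probability at least $\exp(-22K^23^{-j})$, conditionally on the preceding rounds.*

*Proof.* In Section 6.1.

A round at a deep level makes little progress, but it needs only a very coarse mimic. At every level, the exponent in Lemma 2 is proportional to the progress made. The total cost is therefore $2^{O(K^2)}$, however the errors are spread over the levels.

### 3.4 Putting it Together

**Theorem 3.** *With probability at least $e^{-44K^2}$, Algorithm 2 returns a $w$ with $\|w\|\le8R$ which makes at most $33(R/K)m$ margin errors on the training set.*

*Consequently, for every $K\in[1,R]$ there is a proper learner which uses $O(R^2\epsilon^{-2}\log(2/\delta))$ samples, runs in time $\mathrm{poly}(d,R,1/\epsilon,\log(1/\delta))\cdot e^{44K^2}$, and with probability $1-\delta$ returns a $w$ with:*

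$$\mathcal L_{0/1}(w)\le66\,\frac RK\,\mathcal L_{\rm mar}(u)+\epsilon .$$

*Proof.* In Section 6.1.

Taking $K=\max(1,\sqrt{\ln R})$ gives an efficient proper learner with ratio $O(R/\sqrt{\log R})$.

The algorithm can also be kernelized, since the numbers $\langle g,z_i\rangle$ are jointly Gaussian with covariance equal to the Gram matrix of the $z_i$.

## 4 The Lower Bound

We now show that the saving in Theorem 3 cannot be made polynomial. Fix $c\in(0,1)$, and let $b=\lceil23/c\rceil$.

We reduce from the following problem, which is NP-hard by Håstad [10]. Given a 3CNF formula, decide whether it is satisfiable or **far from satisfiable**, meaning that no assignment satisfies more than $9/10$ of its clauses.

The plan is to add variables which hold hashes of the assignment, and to write a linear relaxation over small sets of variables. A halfspace will be a solution of this relaxation, and its mistakes will count the support of the solution.

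A satisfying assignment gives a very sparse solution. Conversely, if every hash takes few values, then one hash nearly determines the whole assignment, and we can decode it. If the formula is far from satisfiable, some hash must therefore take many values. This remains true after conditioning on other hashes, so the numbers of values multiply.

### 4.1 The Hash Function

Pad the formula with unused variables, so that it has $N=2^{r^2}$ variables and at most $N$ clauses. This increases its size polynomially. Table 2 lists the remaining parameters.

| Symbol | Value | Role |
|---|---|---|
| $a$ | $2^r$, so that $N=a^r$ | Number of symbols hashed at once |
| $Q$ | $a^{5b}$ | Number of seeds |
| $s$ | $br$ | Length of a hash |
| $\Sigma$ | $\mathbb F_Q^s$ | Alphabet |
| $q$ | $Q^s=N^{5b^2}$ | Size of the alphabet |
| $h$ | $Q/a^5=Q^{1-1/b}$ | Expander parameter |
| $L$ | $h^s/4=q^{1-1/b}/4$ | List size |
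| $\beta$ | $a^{-3}$ | Error tolerance |

*Table 2: Notation for Section 4. We take $r$ large enough that $s^2\le a$ and $\beta+90r^2/a^2<1/10$.*

Identify $\Sigma^a$ with the polynomials over $\mathbb F_Q$ of degree less than $\ell=as$. Fix an irreducible polynomial $E$ of degree $\ell$, which can be found in deterministic polynomial time [15]. For a seed $\sigma\in\mathbb F_Q$, define $C_\sigma:\Sigma^a\to\Sigma$ by:

$$C_\sigma(f)=\big(f_0(\sigma),\dots,f_{s-1}(\sigma)\big),\qquad f_i=f^{h^i}\bmod E .$$

Since $h$ is a power of two and the field has characteristic two, $C_\sigma$ is additive.

**Theorem 4.** *If $Z\subseteq\Sigma^a$ and $|Z|\le h^s$, then $\sum_\sigma|C_\sigma(Z)|\ge\big(Q-(\ell-1)(h-1)s\big)|Z|$.*

*Proof.* This is the expansion theorem of Guruswami, Umans and Vadhan [9, Section 3]. ∎

We have $\ell hs/Q=s^2/a^4\le\beta$. Hence, for a uniformly random seed:

$$\mathbb E_\sigma|C_\sigma(Z)|\ge(1-\beta)|Z|\qquad\text{whenever }|Z|\le4L. \tag{1}$$

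It follows that a random variable whose hashes all lie in short lists can be recovered from a typical hash.

**Lemma 5.** *Let $X$ be a random element of $\Sigma^a$. Suppose that for each $\sigma$ there is a set $H_\sigma\subseteq\Sigma$ with $|H_\sigma|\le L$ and $\Pr\{C_\sigma(X)\notin H_\sigma\}\le\eta$. Then there are maps $\mathrm{Dec}_\sigma$ such that:*

$$\mathbb E_\sigma\Pr\{\mathrm{Dec}_\sigma(C_\sigma(X))\ne X\}\le2\eta+\beta .$$

*Proof.* In Section 6.2.

### 4.2 The Circuit

We build a circuit whose variables take values in $\Sigma$. Its inputs are the $N$ variables of the formula, with $0$ read as false and any other value as true. Every other variable is defined by a **gate** from at most two earlier variables.

A **block** on variables $v_1,\dots,v_a$ adds two groups of new variables.

*Partial sums.* For each seed $\sigma$ and each $i\le a$, add:

$$p_{\sigma,i}=p_{\sigma,i-1}+C_\sigma(0,\dots,0,v_i,0,\dots,0),$$

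where $v_i$ is in position $i$ and $p_{\sigma,0}$ is the constant $0$. The variable $p_{\sigma,a}$ is the **output** of the block for seed $\sigma$. By additivity, it computes $C_\sigma(v_1,\dots,v_a)$.

*Auxiliary tree.* Take a complete binary tree of depth $r$ with leaves $v_1,\dots,v_a$. A node at height $j\ge1$ has one variable for each seed string $(\sigma_1,\dots,\sigma_j)$. This variable equals $C_{\sigma_j}(v',v'',0,\dots,0)$, where $v'$ and $v''$ are the variables of its children for $(\sigma_1,\dots,\sigma_{j-1})$.

The **main tree** is a complete $a$-ary tree of depth $r$ whose leaves are the inputs. For each node at height $j\ge1$ and each string $(\sigma_1,\dots,\sigma_{j-1})$, we place a block on the variables of its children for that string. The node's variable for $(\sigma_1,\dots,\sigma_j)$ is the output of this block for seed $\sigma_j$.

The auxiliary variables are not inputs to any later block, so their seeds do not accumulate up the main tree. This keeps the circuit polynomial in size. There are at most $NQ^{r-1}$ blocks, each adding at most $2aQ^r$ variables. The set $V$ of all variables therefore satisfies:

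$$|V|+1\le Q^{3r}=q^{3/b}.$$

### 4.3 Local Distributions

A **partial assignment** is a map $A:S\to\Sigma$ with $S\subseteq V$. It is **illegal** if it violates a gate or a clause all of whose variables lie in $S$.

A real function $\mu$ on partial assignments of at most $t$ variables is **consistent** if, whenever $A$ assigns fewer than $t$ variables and does not assign $v$:

$$\mu(A)=\sum_{e\in\Sigma}\mu(A\cup\{v\mapsto e\}). \tag{2}$$

A **local distribution of order $t$** is a consistent nonnegative function $\pi$ with $\pi(\emptyset)=1$. It gives a joint distribution to every set of at most $t$ variables, and these distributions agree on their overlaps.

Call a value of a variable **light** if its probability is less than $1/L$. Call the variable **spread** if its light values have total probability greater than $\beta$.

**Lemma 6.** *Suppose that the formula is far from satisfiable. Let $\pi$ be a local distribution of order $4$ under which every set of at most four variables is assigned illegally with probability at most $\beta$. Then some variable is spread.*

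*Proof.* In Section 6.2.

### 4.4 The Training Set

Let $t=b+3$, and let $T$ be the number of subsets of $V$ of size at most $t$. Then $T\le(|V|+1)^t\le q^4$. Set:

$$\xi=q^{-10},\qquad\theta=\xi q^{-t},\qquad G=q^{b-2},\qquad R=q^{b+16}.$$

We use one coordinate, with basis vector $e_A$, for each partial assignment $A$ of at most $t$ variables. The dimension is $d\le Tq^t\le R$. Let $\Pi$ be the orthogonal projection onto the subspace defined by Equation 2. It is a rational matrix which can be computed in polynomial time.

Form a multiset of vectors as follows:

1. For every $A$, include $G$ copies of $\frac12\Pi(\theta e_\emptyset+e_A)$.
2. For every illegal $A$, include $G$ copies of $\frac12\Pi(\theta e_\emptyset-e_A)$.
3. For every legal $A\neq\emptyset$, include one copy of $\frac12\Pi(\theta e_\emptyset-e_A)$.

All of these have norm at most $1$. For each vector $x$ in the multiset, the training set contains the two examples $(x,+1)$ and $(-x,-1)$.

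The projection makes consistency automatic. The first two groups enforce nonnegativity and legality up to $\theta$, and this tolerance provides the margin. The third group charges for each coordinate in the support.

**Lemma 7.** *If the formula is satisfiable, then some $u$ with $\|u\|\le R$ makes at most $2q^4$ margin errors. If it is far from satisfiable, then every halfspace, with or without a bias, makes at least $G$ mistakes.*

*Proof.* In Section 6.2.

### 4.5 Putting it Together

**Theorem 8.** *Fix $c\in(0,1)$. Given integers $R\ge d$ and $m\ge1$, and a training set of rational vectors in the unit ball of $\mathbb{R}^d$, it is NP-hard to distinguish between the following cases:*

- *some $u$ with $\|u\|\le R$ makes at most $m$ margin errors;*
- *every halfspace makes at least $2R^{1-c}m$ mistakes.*

*Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no efficient proper learner has ratio $R^{1-c}$. Moreover, it is NP-hard to approximate the minimum number of mistakes of a halfspace in $\mathbb{R}^d$ within a factor of $d^{1-c}$.*

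*Proof.* In Section 6.2.

## 5 Relationship to Other Methods

| | Ratio | Runtime or assumption |
|---|---|---|
| Hinge loss minimization | $O(R)$ | Polynomial |
| Algorithm of [8] | $R/K$ | $\mathrm{poly}(d)\,(1/\epsilon)^{\tilde O(K^2)}$ |
| **Theorem 3** | $O(R/K)$ | $\mathrm{poly}(d,R,1/\epsilon)\,2^{O(K^2)}$ |
| Hardness in [8] | $R^{1/\mathrm{polyloglog}R}$ | $\mathrm{NP}\ne\mathrm{RP}$ |
| Hardness in [8] | $R^{c_0}$ for some $c_0>0$ | $\mathrm{NP}\ne\mathrm{RP}$ and the Sliding Scale Conjecture |
| **Theorem 8** | $R^{1-c}$ for every $c>0$ | $\mathrm{NP}\ne\mathrm{RP}$ |

*Table 3: Upper and lower bounds for proper learning.*

### 5.1 Algorithms

The closest earlier algorithm is that of [8], which also guesses directions in which the errors distort the data. Long and Servedio [11] obtain their $\sqrt{\log R}$ saving from random halfspaces which happen to correlate with the target, and Lemma 2 exploits a similar event. They boost the resulting predictors, which makes their learner improper. We use random halfspaces only to delete examples.

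At $K=R$, Theorem 3 gives a constant ratio in time $2^{O(R^2)}$, up to polynomial factors. For this regime, [8] obtain any constant ratio greater than one in time $2^{\tilde O(R^2)}$. They also show that $2^{R^{2-o(1)}}$ time is necessary under the randomized Exponential Time Hypothesis.

### 5.2 Hardness

Without a margin, Arora, Babai, Stern and Sweedyk [2] proved that minimizing mistakes is quasi-NP-hard to approximate within certain superlogarithmic but subpolynomial factors. Amaldi and Kann [1] studied many variants and gave an $O(d)$-approximation, so the exponent of $d$ in Theorem 8 is optimal. Polynomial-factor hardness was announced by OpenAI in 2026 for the related closest vector and nearest codeword problems. Those problems involve neither real inequalities nor a margin, and we do not use that work.

Several ingredients of our reduction are known. Local distributions come from the Sherali–Adams hierarchy [14], and conditioning them is a standard rounding technique [3]. Umans [16] used dispersers to obtain near-optimal inapproximability exponents. Marx [12] used hashing to decode low-weight solutions of monotone circuits. Trees of hashes go back to Merkle [13]. To our knowledge, the new step is the two-level circuit, which forces nearly full support in a relaxation of polynomial size.

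### 5.3 What Remains Open

Our results determine the exponent, but not the lower-order factor: the best saving over $R$ lies between $\sqrt{\log R}$ and $R^{o(1)}$. Theorem 8 also says nothing about improper learners. For these, Daniely, Linial and Shalev-Shwartz [7] proved a lower bound of $R/\mathrm{polylog}R$ which applies to convex loss minimization with a fixed kernel.

## 6 Proofs

### 6.1 Proofs for Section 3

**Proof of Lemma 1.** If step 1 returns, then (a) is immediate. Each update in step 2 has $\langle w,\bar z\rangle<1/2$ and $\|\bar z\|\le1$, so it increases $\|w\|^2$ by at most $2$.

Suppose that step 2 returns $2w$. Fewer than $8R^2$ updates have been made, so $\|2w\|\le8R$. If the examples with $\langle w,z_i\rangle<1/2$ had weight at least $M$, then some element of $\Lambda(\omega)$ would be supported on them. The minimizer would then have $\langle w,\bar z\rangle<1/2$, a contradiction. This gives (a).

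Otherwise, let $\lambda$ be the returned average, which lies in $\Lambda(\omega)$ by convexity. With $k=\lceil8R^2\rceil$, the final iterate is $w=\frac kM\sum_i\lambda_iz_i$, and $\|w\|\le\sqrt{2k}$. Hence $\|\sum_i\lambda_iz_i\|\le M/(2R)$, and so:

$$\sum_i\lambda_i\langle u,z_i\rangle\le M/2=8Dm .$$

The examples outside $B$ contribute at least $M-m\ge15Dm$ to this sum. The examples of $B$ which lie in no $B_j$ contribute at least $-Dm$. Since $|\langle u,z_i\rangle|\le KD$, only the levels $j\le J$ are nonempty. Therefore:

$$\sum_{j=0}^J2^{j+1}D\,\lambda(B_j)\ge6Dm .$$

If $\lambda(B_j)<3^{-j}m$ for every $j$, then the left side is less than $2Dm\sum_{j\ge0}(2/3)^j=6Dm$. This proves (b). ∎

**Proof of Lemma 2.** The level $j$ is chosen with probability at least $2^{-j-1}$. Given this choice, let $\mathcal E$ be the set of $g$ for which the round is lucky at level $j$.

Put $v=2\tau_ju/(2^jD)$, and suppose for the moment that $g\sim\mathcal N(v,I)$. For $i\in B_j$ we have $\langle v,z_i\rangle\le-2\tau_j$. Such an example escapes deletion with probability at most $e^{-\tau_j^2/2}=3^{-j}/8$. For $i\notin B$ we have $\langle v,z_i\rangle\ge0$, so such an example is selected for deletion with probability at most $3^{-j}/8$.

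By Markov's inequality, more than half of $\lambda(B_j)$ escapes with probability at most $1/4$. Likewise, more than $3^{-j}M/2$ weight is deleted outside $B$ with probability at most $1/4$. Thus $\mathcal E$ has probability at least $1/2$ under $\mathcal N(v,I)$.

The density of $\mathcal N(v,I)$ relative to $\mathcal N(0,I)$ has second moment $e^{\|v\|^2}$. By the Cauchy–Schwarz inequality, $\mathcal E$ has probability at least $\frac14e^{-\|v\|^2}$ under $\mathcal N(0,I)$.

Now $\|v\|^2\le4\tau_j^2K^2/4^j$ and $K^2/4^j\ge1$. The negative logarithm of the probability of a lucky round is therefore at most:

$$(j+3)\ln2+8\ln(8\cdot3^j)\frac{K^2}{4^j}\le(19+10j)\frac{K^2}{4^j}\le22\,\frac{K^2}{3^j}.\qquad∎$$

**Proof of Theorem 3.** In each round which does not return a classifier, fix a level $j$ given by Lemma 1(b). Call the round lucky if it is lucky at that level.

Let $\phi=\omega(B)/m$, which is initially at most $1$. A lucky round decreases $\phi$ by at least $3^{-j}/2$. Over any sequence of lucky rounds we therefore have:

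$$\sum3^{-j}\le2 . \tag{3}$$

In particular, there are at most $2\cdot3^J\le2K^2$ lucky rounds. If every round which does not return is lucky, then Algorithm 1 returns a classifier before the loop ends.

We claim that, from any state, all remaining such rounds are lucky with probability at least $e^{-44K^2\phi}$. The proof is by induction on $\lfloor2\cdot3^J\phi\rfloor$. If the next call returns a classifier, there is nothing to prove. By Lemma 1, this covers the base case. Otherwise, Lemma 2 and the inductive hypothesis give probability at least:

$$e^{-22K^23^{-j}}\,e^{-44K^2(\phi-3^{-j}/2)}=e^{-44K^2\phi}.$$

On this event, Equation 3 shows that at most $M$ weight is deleted outside $B$. At most $m$ weight is deleted inside $B$. By Lemma 1(a), the margin errors of the returned classifier have remaining weight less than $M$. Their number is thus at most $2M+m\le33Dm$.

For the learner, run Algorithm 2 independently $\lceil e^{44K^2}\ln(3/\delta)\rceil$ times for each $m\in\{1,\dots,n\}$. Keep the output with the fewest margin errors. With probability $1-\delta/3$:

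$$\hat{\mathcal L}_{\rm mar}(w)\le33D\big(\hat{\mathcal L}_{\rm mar}(u)+1/n\big).$$

By Bernstein's inequality, with probability $1-\delta/3$:

$$\hat{\mathcal L}_{\rm mar}(u)\le2\mathcal L_{\rm mar}(u)+O\big(\log(2/\delta)/n\big).$$

By the standard margin bound [4], with probability $1-\delta/3$, every $w$ with $\|w\|\le8R$ satisfies:

$$\mathcal L_{0/1}(w)\le\hat{\mathcal L}_{\rm mar}(w)+O\Big(\big(R+\sqrt{\log(2/\delta)}\big)/\sqrt n\Big).$$

Combining the three inequalities, and using $D\le R$, completes the proof. ∎

### 6.2 Proofs for Section 4

**Proof of Lemma 5.** Let $Y$ be the set of $z\in\Sigma^a$ such that $C_\sigma(z)\in H_\sigma$ for at least half of the seeds. By Markov's inequality, $\Pr\{X\notin Y\}\le2\eta$.

If $Y$ had a subset $Z$ of size $4L$, then:

$$\mathbb E_\sigma|C_\sigma(Z)|\le L+\mathbb E_\sigma|\{z\in Z:C_\sigma(z)\notin H_\sigma\}|\le3L,$$

contradicting Equation 1. Hence $|Y|<4L$.

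Let $\mathrm{Dec}_\sigma(e)$ be a most probable element of $Y$ with hash $e$, if there is one, and arbitrary otherwise. Write $Y_p=\{z\in Y:\Pr\{X=z\}>p\}$. The probability of correct decoding is at least:

$$\sum_{e\in C_\sigma(Y)}\ \max_{z\in Y,\ C_\sigma(z)=e}\Pr\{X=z\}=\int_0^1|C_\sigma(Y_p)|\,dp .$$

By Equation 1, the expectation of this over $\sigma$ is at least:

$$(1-\beta)\int_0^1|Y_p|\,dp=(1-\beta)\Pr\{X\in Y\}\ge1-\beta-2\eta.\qquad∎$$

**Proof of Lemma 6.** Suppose that no variable is spread. For each variable $v$, let $H(v)$ be the set of its values which are not light. Then $|H(v)|\le L$ and $\Pr\{v\notin H(v)\}\le\beta$.

Define the prediction error:

$$\mathrm{err}(v\to v')=\min_{f:\Sigma\to\Sigma}\Pr\{v'\ne f(v)\}.$$

Composing predictors, and taking a union bound in the joint distribution of three variables, gives:

$$\mathrm{err}(v\to v'')\le\mathrm{err}(v\to v')+\mathrm{err}(v'\to v''). \tag{4}$$

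Every probability below involves at most four variables, and so is defined by $\pi$.

*Step 1: one auxiliary gate.* Fix sibling variables $v',v''$ in an auxiliary tree, and let $v_\sigma$ be their parent for seed $\sigma$. The distribution of $X=(v',v'',0,\dots,0)$ does not depend on $\sigma$.

The gate is violated with probability at most $\beta$, so $\Pr\{C_\sigma(X)\notin H(v_\sigma)\}\le2\beta$. Lemma 5 gives decoders with average error at most $5\beta$. Applying them to $v_\sigma$ in place of $C_\sigma(X)$ costs another $\beta$. Hence:

$$\mathbb E_\sigma\,\mathrm{err}(v_\sigma\to v')\le6\beta,$$

and likewise for $v''$.

*Step 2: a joint distribution for the inputs of a block.* Fix a block on $v_1,\dots,v_a$. Apply Equation 4 and Step 1 along each path of its auxiliary tree. The root variable for a random seed string predicts each $v_i$ with expected error at most $6r\beta$.

There are therefore a root variable $\rho$ and maps $f_1,\dots,f_a$ such that the errors $\varepsilon_i=\Pr\{v_i\ne f_i(\rho)\}$ satisfy:

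$$\sum_{i=1}^a\varepsilon_i\le6ar\beta .$$

Put $X=(f_1(\rho),\dots,f_a(\rho))$. As a function of the single variable $\rho$, this is a well-defined random element of $\Sigma^a$. It does not depend on the seed of the block's output.

*Step 3: the output of a block.* Fix $\sigma$, and let:

$$F_i(\rho)=C_\sigma\big(f_1(\rho),\dots,f_i(\rho),0,\dots,0\big).$$

In the joint distribution of $\rho$, $p_{\sigma,i-1}$, $v_i$ and $p_{\sigma,i}$, additivity gives:

$$\Pr\{p_{\sigma,i}\ne F_i(\rho)\}\le\Pr\{p_{\sigma,i-1}\ne F_{i-1}(\rho)\}+\varepsilon_i+\beta .$$

Summing over $i$ shows that $\Pr\{p_{\sigma,a}\ne C_\sigma(X)\}\le7ar\beta$. It follows that $\Pr\{C_\sigma(X)\notin H(p_{\sigma,a})\}\le8ar\beta$. Lemma 5 then gives decoders for $X$ with average error at most $17ar\beta$.

Predict $v_i$ by the $i$th coordinate of $\mathrm{Dec}_\sigma(p_{\sigma,a})$. This can fail only if $p_{\sigma,a}\ne C_\sigma(X)$, or the decoder fails on $X$, or $v_i\ne f_i(\rho)$. A union bound in the joint distribution of $\rho$, $p_{\sigma,a}$ and $v_i$ yields:

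$$\mathbb E_\sigma\,\mathrm{err}(p_{\sigma,a}\to v_i)\le(7+17+6)ar\beta=30ar\beta .$$

*Step 4: the main tree.* Apply Equation 4 and Step 3 along each path of the main tree. The root variable for a random seed string predicts each input with expected error at most $30ar^2\beta=30r^2/a^2$.

Choose such a root at random, sample its value, and assign to every input its prediction. For any clause, consider the joint distribution of the root and the clause's variables. The predicted assignment can violate the clause only if these variables are assigned illegally, or one of the three predictions is wrong. This has probability at most $\beta+90r^2/a^2<1/10$.

Some assignment therefore satisfies more than $9/10$ of the clauses, which is a contradiction. ∎

**Proof of Lemma 7.** Suppose first that the formula is satisfiable, and evaluate the circuit on a satisfying assignment. Let $\mu^*(A)$ be $1$ if $A$ agrees with this evaluation, and $0$ otherwise. Then $\Pi\mu^*=\mu^*$ and $\|\mu^*\|^2=T$.

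Take $u=2\mu^*/\theta$, so that $\|u\|\le2q^2q^{b+13}\le R$. We have:

$$\big\langle u,\tfrac12\Pi(\theta e_\emptyset\pm e_A)\big\rangle=1\pm\mu^*(A)/\theta .$$

This is less than $1$ only if the sign is negative and $\mu^*(A)=1$. Such an $A$ is legal, so its vector appears only once. Hence $u$ makes at most $2T\le2q^4$ margin errors.

Now suppose that the formula is far from satisfiable, and that a halfspace with weight vector $w$ makes fewer than $G$ mistakes.

*Step 1: from the halfspace to a local distribution.* Whatever the bias, classifying both $(x,+1)$ and $(-x,-1)$ correctly requires $\langle w,x\rangle>0$. This inequality therefore holds for all vectors of the first two groups, and fails for fewer than $G$ vectors of the third.

Let $\mu=\Pi w$, which is consistent. The vector of the first group with $A=\emptyset$ shows that $\mu(\emptyset)>0$, so we may rescale to make $\mu(\emptyset)=1$. Call a nonempty $A$ **large** if $\mu(A)\ge\theta$, and **small** otherwise. Then:

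- $\mu(A)>-\theta$ for every $A$;
- every illegal $A$ is small;
- fewer than $G$ partial assignments are large.

For $A$ with domain $S$, define:

$$\pi(A)=\frac{\mu(A)+\xi q^{-|S|}}{1+\xi}.$$

Since $\theta\le\xi q^{-|S|}$, this is a local distribution of order $t$. A small $A$ has $\pi(A)\le2\xi q^{-|S|}$. Hence:

$$\text{on each domain, the small assignments have total probability at most }2\xi. \tag{5}$$

*Step 2: conditioning.* Let $A$ have domain $S$, with $|S|<b$ and $\pi(A)>0$. For each $S'$ of size at most four we have $|S\cup S'|\le t$, so we may condition the distribution on $S\cup S'$ on $A$. This gives a local distribution of order $4$.

Call $A$ **faulty** if, after this conditioning, some such $S'$ is assigned illegally with probability greater than $\beta$. Every extension of an illegal assignment is illegal, and hence small. For fixed $S$ and $S'$, Equation 5 and Markov's inequality show that the offending $A$ have total probability at most $2\xi/\beta$. Summing over $S$ and $S'$:

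$$\sum_{A\text{ faulty}}\pi(A)\le2T^2\xi/\beta=:\zeta .$$

*Step 3: a tree of partial assignments.* We grow a tree of depth $b$ with root $\emptyset$. Faulty nodes have no children. At any other node $A$ of depth less than $b$, Lemma 6 gives a variable $v$ which is spread conditionally on $A$. This variable is not assigned by $A$, since an assigned variable is conditionally constant. The children of $A$ are the assignments $A\cup\{v\mapsto e\}$, where $e$ ranges over the conditionally light values of positive probability.

Two nodes of the same depth disagree on the variable at which their paths separate, so they are distinct partial assignments. Let $P_j$ be the sum of $\pi(A)$ over the nodes of depth $j$. Then $P_0=1$ and $P_{j+1}\ge\beta(P_j-\zeta)$. Since $\beta\le1/2$, this gives $P_b\ge\beta^b-\zeta$.

By Equation 5, the small nodes contribute at most $2T\xi$ to $P_b$. Our parameters satisfy:

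$$\zeta+2T\xi\le4q^{-2}/\beta\le\beta^b/2 .$$

The large nodes of depth $b$ therefore have total probability at least $\beta^b/2$. Each of them has $\pi(A)\le L^{-b}$, because every step on its path chose a light value. Their number is at least:

$$\tfrac12(\beta L)^b=\frac{q^{b-1}}{2(4a^3)^b}\ge q^{b-2}=G,$$

where we used $q=a^{5b^2r}$. This contradicts Step 1. ∎

**Proof of Theorem 8.** For fixed $c$, the quantities $q$, $d$, $G$ and $R$ are polynomial in $N$. The training set is therefore constructed in deterministic polynomial time.

Take $m=2q^4$. Since $c(b+16)\ge23$, we have $R^{1-c}\le q^{b-7}$, and so:

$$2R^{1-c}m\le4q^{b-3}\le G .$$

Lemma 7 now gives the first claim. The claim about $d^{1-c}$ follows because $d\le R$ and every mistake is a margin error.

Finally, suppose that an efficient proper learner has ratio $R^{1-c}$. Run it on the uniform distribution over the $n$ training examples, with $\epsilon=1/(2n)$. Accept if its output makes fewer than $2R^{1-c}m$ mistakes.

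In the first case of the theorem, the output makes at most $R^{1-c}m+1/2$ mistakes with probability at least $2/3$, and we accept. In the second case we never accept. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

## References

[1] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 1998.

[2] S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

[3] B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

[4] P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.

[5] A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. *NIPS*, 2012.

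[6] A. Cotter. *Stochastic Optimization for Machine Learning*. PhD thesis, Toyota Technological Institute at Chicago, 2013. arXiv:1308.3509.

[7] A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014. arXiv:1211.0616.

[8] I. Diakonikolas, D. Kane and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*, 2019. arXiv:1908.11335.

[9] V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *JACM*, 2009.

[10] J. Håstad. Some optimal inapproximability results. *JACM*, 2001.

[11] P. Long and R. Servedio. Learning large-margin halfspaces with more malicious noise. *NIPS*, 2011.

[12] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *JCSS*, 2013.

[13] R. Merkle. A digital signature based on a conventional encryption function. *CRYPTO*, 1987.

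[14] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 1990.

[15] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 1990.

[16] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.
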